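# Curvature bounds for totally positive Hüsler–Reiss distributions with submodular resistance radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devriendt, Echave-Sustaeta Rodríguez and Röttger showed that the resistance radius $\sigma^2$ of an EMTP₂ Hüsler–Reiss distribution with positive resistance curvature is submodular, and is modular exactly at its extremal conditional independences. We ask how far the curvature hypothesis can be relaxed. For EMTP₂ distributions of any dimension, submodularity implies $N+N_0\le 1/2$. Here $N$ is the total negative curvature, and $-N_0$ is the curvature sum over the vertices strictly inside the smallest ball enclosing the associated simplex. The constant is optimal, since the full criterion can hold with $N=N_0$ arbitrarily close to $1/4$. As a consequence, under EMTP₂ and submodularity, deleting $k$ vertices from the graph of the model leaves at most $k+1$ components. Without EMTP₂, this last bound can fail by an amount linear in the dimension.

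## 1. Introduction

Graphical models for extremes record which groups of variables decouple in the joint tail once other variables are given. They rest on the extremal conditional independence $\perp_e$ of Engelke and Hitz (2020). For a Hüsler–Reiss vector $\mathbf Y$, this relation is determined by the variogram $\Gamma$, or equivalently by the precision matrix $\Theta$. The nonzero off-diagonal entries of $\Theta$ define the graph $G$ of the model. The model is EMTP₂ when all these entries are negative (Röttger et al., 2023).

Devriendt, Echave-Sustaeta Rodríguez and Röttger (2026), cited below as DER, relate $\perp_e$ to the resistance radii $\sigma^2(I)$ of the marginals. For nonempty disjoint sets $A,B,C$, put
$$\Delta(A,B\mid C)=\sigma^2(AC)+\sigma^2(BC)-\sigma^2(ABC)-\sigma^2(C).$$
We call $\sigma^2$ *submodular* if all these numbers are nonnegative. We say that the *radius criterion* holds if, in addition,
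$$\Delta(A,B\mid C)=0\iff \mathbf Y_A\perp_e\mathbf Y_B\mid\mathbf Y_C .$$
Theorem 4.4 of DER establishes the radius criterion when $\mathbf Y$ is EMTP₂ and its resistance curvature $\mathbf p$ is positive. Submodularity under EMTP₂ and $\mathbf p\ge0$ goes back to Devriendt (2022, Chapter 6).

The curvature hypothesis excludes many EMTP₂ graphical models. If $\mathbf p>0$, then $G$ is 1-tough (Fiedler, 2011, Theorem 3.4.18). If $\mathbf p\ge0$, then deleting $k$ vertices leaves at most $k+1$ components; see Garcia (2026, Lemma 3.1). Some hypothesis is needed, because submodularity fails for the star with three leaves (Wang, 2026, Example 5.2). Devriendt (2024, Conjecture 7.7) conjectured that nonnegative curvature is characterized by submodularity of a normalized variant of $\sigma^2$. We know of no earlier bound on curvature, or on the number of components, that follows from submodularity.

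Our main result is such a bound. Realize $\Gamma$ as the squared edge lengths of a simplex, and let $D$ be the set of vertices in the interior of its smallest enclosing ball. Set
$$N=\sum_i\max(-p_i,0),\qquad N_0=-\sum_{i\in D}p_i .$$
Under EMTP₂ we have $0\le N_0\le N$, and each quantity vanishes exactly when $\mathbf p\ge0$. Both can grow linearly with the dimension. Theorem 3.6 shows that EMTP₂ and submodularity imply
$$N+N_0\le\tfrac12 .$$
In particular $N<1/2$, which is just enough to recover the bound of $k+1$ components (Corollary 3.7). Thus, within EMTP₂, no replacement for the curvature hypothesis can remove this restriction on the graph. The proof combines a flux inequality for rooted forests with the theorem that 3-connected graphs have three independent spanning trees.

In the other direction, we extend the radius criterion to a class of EMTP₂ models with negative curvature. This class contains examples with $N=N_0$ arbitrarily close to $1/4$ (Theorem 4.2). Hence the constant $1/2$ above is optimal, and the optimal bound for $N_0$ is $1/4$. For $N$ alone, we only show that the optimal bound lies in $[1/4,1/2]$. We also give an EMTP₂ model that satisfies the criterion although no positive weights on its graph have nonnegative curvature. So, for $\sigma^2$, the exact characterization fails even at the level of graphs.

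Finally, we construct models that are not EMTP₂, satisfy the radius criterion, and exceed the bound on components by an amount linear in the dimension (Theorem 5.1).

**Outline.** Section 2 collects the formulas that we need. Section 3 proves the curvature bound and its consequences. Section 4 shows that the bound is sharp, and Section 5 treats signed weights.

**Notation.** We write $V=\{1,\dots,d\}$ with $d\ge2$, and denote unions by juxtaposition. Vector inequalities are entrywise, $x^+=\max(x,0)$, and $p[S]=\sum_{i\in S}p_i$. A vertex set $K$ is *connected* if it is nonempty and induces a connected subgraph. Its set of neighbours outside $K$ is $\partial K$.

## 2. Preliminaries

### 2.1. Hüsler–Reiss parameters and marginalization

The facts in this subsection are standard; see DER (Sections 2 and 4) and Devriendt (2022, 2024). A variogram is a symmetric matrix $\Gamma$ with zero diagonal that is negative definite on $\mathbf 1^\perp$. It determines $\Theta$, $\mathbf p$ and $\sigma^2$ through
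$$\begin{pmatrix}\Theta&\mathbf p\\ \mathbf p^T&\sigma^2\end{pmatrix}=\begin{pmatrix}-\Gamma/2&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}^{-1}.$$
In particular,
$$\tfrac12\Theta\Gamma=\mathbf p\mathbf 1^T-\mathrm{Id},\qquad \Gamma\mathbf p=2\sigma^2\mathbf 1,\qquad p[V]=1.\tag{1}$$
The precision matrices are exactly the positive semidefinite matrices with kernel $\mathbb R\mathbf 1$. Thus $\Theta$ is the Laplacian of the connected graph $G$ with weights $w_{ij}=-\Theta_{ij}$ for $i\ne j$. We set $w_{ii}=0$. The model is EMTP₂ if and only if $w\ge0$.

Let $Z=\sum_{\mathcal T}\prod_{e\in\mathcal T}w_e$, where $\mathcal T$ runs over the spanning trees of $G$. By the matrix-tree theorem, $d\cdot Z$ is the product of the nonzero eigenvalues of $\Theta$. We have
$$p_i=1-\frac12\sum_j w_{ij}\frac{\partial\log Z}{\partial w_{ij}}.\tag{2}$$
Under EMTP₂, this reads $p_i=1-\frac12\mathbb E\deg_{\mathcal T}(i)$, where $\mathcal T$ is drawn with probability proportional to its weight.

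The marginal on $I$ has variogram $\Gamma_{I,I}$ and parameters $\Theta(I)$, $\mathbf p(I)$, $\sigma^2(I)$. These are obtained by eliminating the vertices outside $I$ in any order. Eliminating one vertex $k$ gives
$$w'_{ij}=w_{ij}+\frac{w_{ik}w_{kj}}{\Theta_{kk}},\qquad \Theta'_{ii}=\Theta_{ii}-\frac{w_{ik}^2}{\Theta_{kk}},\qquad p'_i=p_i+\frac{w_{ik}p_k}{\Theta_{kk}},\qquad (\sigma^2)'=\sigma^2-\frac{p_k^2}{\Theta_{kk}}.\tag{3}$$
In particular, EMTP₂ passes to marginals.

### 2.2. Elementary modularity relations

Let $i\neq j$ lie outside a nonempty set $C$. Using the parameters of the marginal on $Cij$, put
$$\rho=\frac{w_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}\in(-1,1),\qquad b_i=\frac{p_i}{\sqrt{\Theta_{ii}}},\qquad b_j=\frac{p_j}{\sqrt{\Theta_{jj}}}.$$
Then $Y_i\perp_eY_j\mid\mathbf Y_C$ if and only if $\rho=0$ (DER, Lemma 2.1). This is the case whenever $C$ separates $i$ from $j$ in $G$. Eliminating $i$, $j$ or both by (3) gives
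$$\Delta(i,j\mid C)=\frac{b_i^2+b_j^2+2\rho b_ib_j}{1-\rho^2}-b_i^2-b_j^2=\frac{\rho\,\big(2b_ib_j+\rho(b_i^2+b_j^2)\big)}{1-\rho^2}.\tag{4}$$

**Lemma 2.1.** *Suppose that $\Delta(i,j\mid C)>0$ for all $i,j,C$ with $\rho\ne0$. Then the radius criterion holds.*

*Proof.* For $A=\{i_1,\dots,i_a\}$ and $B=\{j_1,\dots,j_b\}$, telescoping gives
$$\Delta(A,B\mid C)=\sum_{k,l}\Delta(i_k,j_l\mid Ci_1\cdots i_{k-1}j_1\cdots j_{l-1}).$$
The sum is nonnegative, and it vanishes exactly when all the corresponding elementary independences hold. The function $m^{\mathrm{HR}}$ of DER is supermodular, and is modular exactly at extremal conditional independences (DER, Theorem 3.5). The same telescoping for $m^{\mathrm{HR}}$ therefore shows that these elementary statements are together equivalent to $\mathbf Y_A\perp_e\mathbf Y_B\mid\mathbf Y_C$. ∎

## 3. Curvature bounds via independent spanning trees

Throughout this section, $\mathbf Y$ is EMTP₂.

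### 3.1. Potentials and the smallest enclosing ball

For $J\subsetneq V$, the matrix $(\Theta_{J,J})^{-1}$ is entrywise nonnegative, and it is entrywise positive when $J$ is connected. This gives the *minimum principle*: if $v\ge0$ outside $J$ and $\Theta v\ge0$ on $J$, then $v\ge0$.

Define the potential $u^J\in\mathbb R^V$ by
$$\Theta u^J=\mathbf p\ \text{ on }J,\qquad u^J=0\ \text{ outside }J.$$
For $j\in J$ and $C=V\setminus J$, eliminating $J\setminus j$ gives
$$u^J_j=\frac{\mathbf p(Cj)_j}{\Theta(Cj)_{jj}},\qquad \sigma^2(Cj)-\sigma^2(C)=\Theta(Cj)_{jj}\,(u^J_j)^2.\tag{5}$$

**Definition 1.** Let $\xi$ be the unique maximizer of $\frac12x^T\Gamma x$ over probability vectors $x$, and let $r^2$ be the maximum. Put
$$\phi=r^2\mathbf 1-\tfrac12\Gamma\xi,\qquad D=\{i:\phi_i>0\},\qquad R=V\setminus D .$$

The optimality conditions say that $\phi\ge0$ and that $\xi$ vanishes on $D$. Geometrically, $\xi$ gives the barycentric coordinates of the centre of the smallest enclosing ball, and $r$ is its radius. Vertex $i$ has squared distance $r^2-2\phi_i$ from this centre. So $D$ is the set from the introduction, and $\phi_i\le r^2/2$.

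**Lemma 3.1.** *We have $u^D=-\phi$, and $u^J\ge-\phi$ for every $J\subsetneq V$. Moreover, $\mathbf p\ge0$ on $R$, and*
$$N_0=\sum_{c\in R,\ z\in D}w_{cz}\phi_z,\qquad p[R]=1+N_0,\qquad \sum_{x\in D}p_x^+=N-N_0.\tag{6}$$
*In particular, $0\le N_0\le N$, and $N>0$ implies $N_0>0$.*

*Proof.* By (1), $\Theta\phi=\xi-\mathbf p$. Restricting to $D$ gives $u^D=-\phi$. The minimum principle, applied to $u^J+\phi$, gives $u^J\ge-\phi$.

For $c\in R$, the same identity reads $p_c=\xi_c+\sum_zw_{cz}\phi_z\ge0$. Summing over $R$ gives the first two formulas in (6). The third holds because all negative entries of $\mathbf p$ lie in $D$. If $N>0$, then $D$ is nonempty, so some edge joins $D$ to $R$ and $N_0>0$. ∎

Part (i) of the next lemma parallels the link between submodularity and the absence of suppressor variables in regression (Das and Kempe, 2008). It is the only way in which we use submodularity.

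**Lemma 3.2.** *Suppose that $\sigma^2$ is submodular.*

*(i) If $J\subseteq J'\subsetneq V$, then $|u^J|\le|u^{J'}|$.*

*(ii) If $J\subsetneq V$ is connected and $u^J_c\ge0$ for some $c\in J$, then $u^J\ge0$. In particular, $u^J\ge0$ if such a set $J$ meets $R$.*

*(iii) Every connected $K\subsetneq V$ with $|\partial K|\le2$ contains a vertex $c(K)$ such that $u^J\ge0$ for all connected $J$ with $c(K)\in J\subseteq K$.*

*(iv) The graph $G$ is a path or is 2-connected.*

*Proof.* (i) Let $j\in J$, $C=V\setminus J$ and $C'=V\setminus J'$. By submodularity and (5),
$$\Theta(Cj)_{jj}(u_j^J)^2\le\Theta(C'j)_{jj}(u_j^{J'})^2.$$
By (3), $0<\Theta(C'j)_{jj}\le\Theta(Cj)_{jj}$, which proves the claim.

(ii) Suppose that $u^J_j<0$. Let $h$ be column $j$ of $(\Theta_{J,J})^{-1}$, scaled so that $h_j=1$ and extended by zero. Then $u^{J\setminus j}=u^J-u^J_jh$ and $h_c>0$. Hence $u^{J\setminus j}_c>u^J_c\ge0$, contrary to (i). For $c\in R$, Lemma 3.1 gives $u_c^J\ge0$.

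(iii) Put $C=\partial K$. On $K$ we have $u^K=u^{V\setminus C}$. An EMTP₂ model on at most three vertices has nonnegative curvature by (2), so (5) gives $u^K\ge0$.

Let $v$ be the entrywise minimum of $u^J$ over all $J\subseteq K$, and suppose that $v<0$ everywhere on $K$. Given $j\in K$, choose $J$ with $v_j=u^J_j$. Then $j\in J$, and
$$(\Theta v)_j\ge(\Theta u^J)_j=p_j.$$
The minimum principle now gives $v\ge u^K\ge0$, a contradiction. So some $c\in K$ satisfies $u^J_c\ge0$ for all $J\subseteq K$, and (ii) applies.

(iv) Let $x$ be a cut vertex that separates $a$ from $b$. The marginal on $\{a,x,b\}$ is a path with middle vertex $x$, which has curvature zero. By (5) and (i), $p_x=0$.

Every spanning tree has degree at least two at $x$, and some spanning tree contains all edges at $x$. By (2), $x$ therefore has degree two in $G$. Both of its edges are then bridges, so each neighbour of $x$ is a leaf or another cut vertex. It follows that $G$ is a path. ∎

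### 3.2. A flux inequality for forests

In a rooted spanning forest, let $P(x)$ be the vertex set of the *root path* of $x$, which runs from the root of its tree to $x$. We call $x$ and $y$ *incomparable*, written $x\parallel y$, if $x\notin P(y)$ and $y\notin P(x)$.

**Lemma 3.3.** *Consider a rooted spanning forest of $G$ with at least two roots. Let $q\in\mathbb R^V$ satisfy $(\Theta_{J,J})^{-1}q_J\ge0$ for every root path $J$. Then*
$$\sum_{x\in V}\frac{q_x^+}{\Theta_{xx}}\sum_{y\parallel x}w_{xy}\ \le\ \sum_{x\in V}q_x .$$

*Proof.* Let $U^x\ge0$ be the vector $(\Theta_{J,J})^{-1}q_J$ for $J=P(x)$, extended by zero. Since $\Theta_{xx}U^x_x=q_x+\sum_yw_{xy}U^x_y$, we have $U^x_x\ge q_x^+/\Theta_{xx}$.

Put $v^x=U^x-U^{x'}$ if $x$ has parent $x'$, and $v^x=U^x$ if $x$ is a root. Then $v^x$ vanishes outside $P(x)$, equals $U_x^x$ at $x$, and satisfies $\Theta v^x=0$ on $P(x)\setminus x$. By the minimum principle, $v^x\ge0$. For $y\notin P(x)$, it follows that
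$$f_{xy}:=-(\Theta v^x)_y=\sum_zw_{yz}v^x_z\ \ge\ \frac{w_{xy}\,q_x^+}{\Theta_{xx}}.$$
The entries of $\Theta v^x$ sum to zero, and $U^x=\sum_{z\in P(x)}v^z$. Hence
$$q_x=(\Theta U^x)_x=\sum_{y\notin P(x)}f_{xy}-\sum_{z\in P(x)\setminus x}f_{zx}.$$
When we sum over $x$, every term from an ancestor to a descendant cancels. What remains is the sum of $f_{xy}$ over all ordered incomparable pairs. ∎

### 3.3. Three forests

To use Lemma 3.3, we need a small family of forests in which the ends of every edge are incomparable at least once. Their root paths must also have nonnegative potentials. We start from the following result.

**Theorem 3.4** (Cheriyan and Maheshwari, 1988; Zehavi and Itai, 1989). *Let $o$ be a vertex of a 3-connected graph. There are three spanning trees such that, for every vertex $z$, no two of the three tree paths from $o$ to $z$ share a vertex other than $o$ and $z$.*

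Our graph need only be 2-connected. Behind each cut of size two, the vertex from Lemma 3.2(iii) will supply the missing third root.

**Lemma 3.5.** *Let $G$ be a 2-connected graph and let $R\subseteq V$ with $|R|\ge3$. Call a connected set $K\subseteq V\setminus R$ with $|\partial K|\le2$ a pocket, and fix a vertex $c(K)$ in each pocket. Then $G$ has three rooted spanning forests, with root paths $P_1,P_2,P_3$, such that:*

*(a) every vertex of $R$ is a root in all three forests;*

*(b) whenever $x$ and $y$ are adjacent, $y\in P_k(x)$ for at most one $k$;*

*(c) every root path starts in $R$, or starts at $c(K)$ and lies in $K$ for some pocket $K$.*

*Proof.* Call a vertex set $U$ of a graph $H$ a *frame* if each component of $H-U$ has at most two neighbours in $U$. Let $H_U$ be the graph induced on $U$, with an edge added between any two vertices adjacent to the same component of $H-U$.

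*Step 1.* We show the following for any graph $H$ and any set $Q$ of at least three of its vertices. There are a frame $U\supseteq Q$ and three spanning forests of $H_U$ with root set $Q$, such that the three root paths of each vertex $z$ meet pairwise only in $z$.

Take a minimal frame $U\supseteq Q$. Form $H^+$ from $H_U$ by adding a new vertex $o$ and making $Q\cup\{o\}$ a clique. Suppose that a set $X$ with $|X|\le2$ disconnects $H^+$. Then some component $L$ of $H^+-X$ misses this clique. The union of $L$ with the components of $H-U$ adjacent to $L$ has all its outside neighbours in $X$. Thus $U\setminus L$ is a smaller frame containing $Q$, a contradiction.

So $H^+$ is 3-connected. Apply Theorem 3.4, and delete from each tree the vertex $o$ and the parent edge of every vertex of $Q$. This gives the required forests.

If $Q=\{s_1,s_2,s_3\}$, each $z\notin Q$ has exactly one root path from each $s_k$. We may then assume that its $k$th path starts at $s_k$. Indeed, redefine its $k$th parent to be its predecessor on the path from $s_k$. This is consistent because initial segments of root paths are root paths.

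*Step 2.* We maintain a frame $U\supseteq R$ of $G$ and three rooted spanning forests of $G_U$. They satisfy (a), condition (b) for the edges of $G_U$, and condition (c) with pockets whose boundary lies in $U$. Step 1 with $H=G$ and $Q=R$ starts the construction. We enlarge $U$ until $U=V$.

Let $K$ be a component of $G-U$. It is a pocket, and 2-connectivity gives $\partial K=\{x,y\}$ with $x\ne y$. Then $xy$ is an edge of $G_U$. Two vertices cannot be ancestors of each other in one forest, so by (b) we can number the forests so that
$$x\notin P_2(y)\cup P_3(y),\qquad y\notin P_1(x)\cup P_3(x).\tag{7}$$

Put $c=c(K)$. Apply Step 1 to the graph induced on $K\cup\{x,y\}$, with $(s_1,s_2,s_3)=(x,y,c)$. Write the resulting frame as $W\cup\{x,y\}$, where $c\in W\subseteq K$. Then $U\cup W$ is a frame of $G$. Give each vertex of $W\setminus c$ its three parents from Step 1, and make $c$ a root in the third forest. There are two cases.

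- If $W\ne\{c\}$, make $c$ a root in the first two forests as well. The paths from Step 1 show that $x$ and $y$ have respective neighbours $x',y'\in W\setminus c$ in $G_{U\cup W}$.
- If $W=\{c\}$, then $c$ is adjacent to both $x$ and $y$ in $G_{U\cup W}$, because every component of $K\setminus c$ is adjacent to $c$. Give $c$ the parent $x$ in the first forest and the parent $y$ in the second. Put $x'=y'=c$.

The only edge of $G_U$ that may be missing from $G_{U\cup W}$ is $xy$. If $x$ was the parent of $y$, which by (7) happens only in the first forest, make $y'$ the parent of $y$ there. If $y$ was the parent of $x$, which happens only in the second forest, make $x'$ the parent of $x$ there. Each change replaces $xy$ by a path through $W$. We obtain rooted spanning forests of $G_{U\cup W}$ with the same ancestor relations on $U$, and (a) still holds.

We check (b) for the edges that meet $W$. By (7), the paths $P_1(x)$ and $P_2(y)$ avoid $W$. So (b) holds for edges inside $W$ by Step 1. Now consider an edge $xz$ with $z\in W$. By (7), $x\in P_k(z)$ forces $k=1$. If $z\in P_k(x)$, then the old path $P_k(x)$ used the edge $xy$, which forces $k=2$. Edges $yz$ are treated symmetrically.

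For (c), every new root path either starts at $c$ and lies in $K$, or arises by adding vertices of $K$ to an old root path containing $x$ or $y$. Suppose that this old path lies in a pocket $L$ with $\partial L\subseteq U$. The set $K$ is connected, is adjacent to a vertex of $L$, and avoids $\partial L$. Hence $K\subseteq L$, and the new path also lies in $L$. ∎

### 3.4. The curvature bound

**Theorem 3.6.** *Let $\mathbf Y$ be an EMTP₂ Hüsler–Reiss vector whose resistance radius is submodular. Then*
$$N+N_0\le\tfrac12 .$$
*In particular, $N_0\le\frac14$ and $N<\frac12$.*

*Proof.* We may assume that $N>0$. Paths have nonnegative curvature, so $G$ is 2-connected by Lemma 3.2(iv). On a component $K$ of $D$ we have $u^K=-\phi<0$. Lemma 3.2(iii) therefore gives $|R|\ge|\partial K|\ge3$.

Take the forests of Lemma 3.5, with the vertices $c(K)$ from Lemma 3.2(iii). By Lemma 3.2(ii) and (iii), every root path $J$ satisfies $u^J\ge0$. For $k=1,2,3$, define
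$$q^{(k)}_x=2p_x\quad(x\in D),\qquad q^{(k)}_c=p_c+\sum_{z\in D:\ c\in P_k(z)}w_{cz}\phi_z\quad(c\in R).$$

We check that $q^{(k)}$ satisfies the hypothesis of Lemma 3.3 for the $k$th forest. Let $J$ be one of its root paths. If $J\subseteq D$, the vector in question is the restriction of $2u^J\ge0$. Otherwise $J=J_0\cup\{c\}$, with root $c\in R$ and $J_0\subseteq D$. Lemma 3.2(i) gives
$$v:=u^J+u^{J_0}\ge0,\qquad |u^{J_0}|\le|u^D|=\phi .$$
On $J_0$ we have $\Theta v=2\mathbf p=q^{(k)}$, while
$$(\Theta v)_c=p_c-\sum_{z\in J_0}w_{cz}u^{J_0}_z\le q^{(k)}_c .$$
Hence $(\Theta_{J,J})^{-1}q^{(k)}_J\ge v_J\ge0$, as required.

Now add the three inequalities from Lemma 3.3. By (b), the ends of an edge are comparable in at most two forests. By (a) and (b), they are comparable in at most one forest if one end lies in $R$. Since $\sum_yw_{xy}=\Theta_{xx}$ and $q_c^{(k)}\ge p_c\ge0$ on $R$, the left sides add up to at least
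$$2\sum_{x\in D}p_x^++2p[R]=2(N-N_0)+2(1+N_0)=2N+2.$$
On the right, (b) shows that each term $w_{cz}\phi_z$ occurs for at most one $k$. By (6), the right sides add up to at most
$$3\big(p[R]+2p[D]\big)+N_0=3-2N_0 .$$
Thus $2N+2N_0\le1$. The last two claims follow from $0<N_0\le N$. ∎

**Corollary 3.7.** *Under the hypotheses of Theorem 3.6:*

*(i) for every $S\subsetneq V$, the graph $G-S$ has at most $|S|+1$ components;*

*(ii) $\sigma^2<\frac54r^2\le\frac58\max_{i,j}\Gamma_{ij}$.*

*Proof.* (i) We use the edge count known from the case $\mathbf p\ge0$. If $G-S$ has $m$ components, a spanning tree has at most $d-|S|-m$ edges that avoid $S$. At least $|S|+m-1$ of its edges therefore meet $S$. By (2),
$$-\tfrac12<-N\le p[S]\le\tfrac12(|S|-m+1),$$
so $m<|S|+2$.

(ii) By (1), $\sigma^2-r^2=-\mathbf p^T\phi\le Nr^2/2<r^2/4$. Moreover, $r^2=\frac12\xi^T\Gamma\xi\le\frac12\max\Gamma_{ij}$. ∎

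**Example 1 (Stars).** Consider the star on $d\ge4$ vertices with unit weights. Its leaves have curvature $1/2$, and $D$ consists of the centre. Hence $N=N_0=(d-3)/2$ and $\sigma^2=(d-1)/4$, while $\max\Gamma_{ij}=2$. So EMTP₂ alone gives no dimension-free bounds of this kind.

## 4. The radius criterion with negative curvature

We first give a local condition under which the criterion tolerates negative vertices. For an edge $xc$, write $\rho_{xc}=w_{xc}/\sqrt{\Theta_{xx}\Theta_{cc}}$.

**Proposition 4.1.** *Let $\mathbf Y$ be EMTP₂, suppose that $\mathbf p$ has no zero entry, and put $X=\{x:p_x<0\}$. Assume that every edge $xc$ with $x\in X$ satisfies*
$$\frac{w_{xc}\,p_c}{\Theta_{cc}}>\Big(1+\sqrt{1-\rho_{xc}^2}\Big)|p_x|.\tag{8}$$
*Then the radius criterion holds. Moreover, $D=X$ and hence $N_0=N$.*

*Proof.* By (8), all neighbours of a negative vertex are positive. We show that the hypotheses survive the elimination of a vertex $k$, as long as two vertices remain. Put $t_c=p_c/\Theta_{cc}$.

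For a positive vertex $c$, the number $t_c$ does not decrease. This is clear from (3) unless $k$ is a negative neighbour of $c$. In that case $|p_k|<w_{kc}t_c$, so
$$p'_c>t_c\Big(\Theta_{cc}-\frac{w_{kc}^2}{\Theta_{kk}}\Big)=t_c\Theta'_{cc}.$$
A negative neighbour $x$ of $k$ becomes positive, since $p'_x=p_x+w_{xk}t_k>0$. Any other negative vertex $x$ keeps its curvature and its edge weights, while $t_c$ and $\rho_{xc}$ do not decrease at its neighbours. Thus (8) persists.

By Lemma 2.1, it now suffices to check that (4) is positive on every edge of a model satisfying the hypotheses. This is clear if both ends are positive. For an edge $xc$ with $p_x<0$, condition (8) says that
$$s:=\frac{|b_x|}{b_c}<\frac{\rho}{1+\sqrt{1-\rho^2}}.$$
The right side is the smaller root of $\rho(1+s^2)-2s$. So this expression, and with it (4), is positive.

Finally, $\xi'=\mathbf p-\Theta u^X$ is the vector $\mathbf p(V\setminus X)$ extended by zero. It is a probability vector, since positive vertices stay positive. By (1), $\Theta(\frac12\Gamma\xi')=\Theta u^X$, so $\frac12\Gamma\xi'-u^X$ is constant. The potential $u^X$ equals $p_x/\Theta_{xx}<0$ at $x\in X$ and vanishes elsewhere. Hence $\xi'$ satisfies the optimality conditions of Definition 1, with $\phi=-u^X$. This gives $D=X$. ∎

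**Theorem 4.2.** *For every $\delta>0$, there is an EMTP₂ Hüsler–Reiss vector that satisfies the radius criterion and has $N=N_0>\frac14-\delta$. Hence the constants in $N+N_0\le\frac12$ and $N_0\le\frac14$ are optimal.*

*Proof.* Fix $\kappa\in(0,\frac14)$ and $\alpha\in(4\kappa,1)$. Choose $M>0$ so large that $\lambda=M/(M+2)$ satisfies
$$(1+\kappa-\alpha)\lambda>\kappa\big(1+\sqrt{1-\lambda^2}\big).\tag{9}$$

*A graph on eight vertices.* Let $H$ have vertex classes $A=\{a_1,a_2\}$, $X=\{x_1,x_2,x_3\}$ and $Y=\{y_1,y_2,y_3\}$. Give weight $1$ to the six edges $a_ix_k$ and weight $M$ to the three edges $x_ky_k$. Give weight $g/3$ to the three edges inside $Y$, where $0<g<2$.

We compute its spanning tree polynomial from the Laplacian spectrum. Vectors supported on $A$ with sum zero have eigenvalue $3$. Vectors supported on $XY$ with sum zero on each class give two copies of the block
$$\begin{pmatrix}2+M&-M\\-M&M+g\end{pmatrix},$$
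whose determinant is $\tau=2M+2g+Mg$. Vectors constant on the classes give a three-vertex path, whose two nonzero eigenvalues have product proportional to $M$. So $Z$ is a constant multiple of $M\tau^2$.

Taking logarithmic derivatives, the expected numbers of tree edges inside $Y$ and between $X$ and $Y$ are
$$e_{YY}=2-\frac{4M}{\tau},\qquad e_{XY}=1+\frac{2M(2+g)}{\tau}.$$
A spanning tree has seven edges, and each edge not inside $Y$ has exactly one end in $X$. The curvature of $H$ therefore satisfies
$$p^H[X]=\tfrac12(e_{YY}-1),\qquad p^H[Y]=3-e_{YY}-\tfrac12e_{XY}.$$
At $g_0=2M/(M+2)$ we have $\tau=4M$, and
$$p^H[X]=0,\qquad p^H[Y]=1-\frac{g_0}{4}>0,\qquad p^H[A]=\frac{g_0}{4}>0 .$$
Since $p^H[X]$ is continuous and strictly increasing in $g$, for every large integer $m$ we can choose $g<g_0$ with $p^H[X]=-\kappa/m$. This value tends to $g_0$ as $m\to\infty$.

Define a vector $q$ with sum $1/m$ by
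$$q_{a_i}=\frac{\alpha}{2m},\qquad q_{x_k}=-\frac{\kappa}{3m},\qquad q_{y_k}=\frac{1+\kappa-\alpha}{3m}.$$
By symmetry, $\mathbf p^H$ is constant on each class. For large $m$, it follows that $\nu=(\mathbf p^H-q)/(1-1/m)$ is a probability vector that vanishes on $X$. Fix such an $m$.

*Joining copies.* Take $m$ copies of $H$. For vertices $v,v'$ in different copies, put the weight $\varepsilon\nu_v\nu_{v'}$ on $vv'$. As $\varepsilon\downarrow0$, the random spanning tree has exactly $m-1$ edges between copies, with probability tending to one. Conditionally on this event, it consists of a random spanning tree in each copy and a uniform tree on the set of copies. The ends of the connecting edges are independent with law $\nu$.

Each copy meets $2(m-1)/m$ connecting edges on average. By (2), the curvature of each copy of $v$ therefore tends to
$$p^H_v-(1-1/m)\nu_v=q_v.$$

We check (8) in this limit. On an edge $x_ka_i$, its left side is
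$$\frac{\alpha}{6m}>\frac{2\kappa}{3m}=2|q_{x_k}|.$$
On an edge $x_ky_k$, both $M/\Theta_{y_ky_k}$ and $\rho_{x_ky_k}$ are at least $\lambda$, so (8) follows from (9). No other edges meet the negative vertices.

These inequalities are strict, so Proposition 4.1 applies for small $\varepsilon>0$. We have $N=N_0\to\kappa$ as $\varepsilon\downarrow0$, and $\kappa<\frac14$ was arbitrary. ∎

Negative curvature also allows graphs that the hypothesis $\mathbf p\ge0$ excludes altogether.

**Example 2.** Take $K_{2,3}$ with unit weights and classes $\{1,2\}$ and $\{3,4,5\}$. Add the edge $12$ with weight $\varepsilon>0$. For any positive weights on this graph, (2) gives
$$p_1+p_2=-\tfrac12\,\mathbb P(12\in\mathcal T)<0.$$
Nevertheless, the radius criterion holds for small $\varepsilon$.

To see this, note that $\mathbf p=(0,0,\frac13,\frac13,\frac13)$ at $\varepsilon=0$. Eliminating any of $3,4,5$ makes all curvatures positive. By (3) and (4), $\Delta(i,j\mid C)>0$ at $\varepsilon=0$ unless $C$ separates $i$ from $j$ in $K_{2,3}$. These strict inequalities persist for small $\varepsilon$. The only separation destroyed by the new edge is that of $1$ from $2$ by $\{3,4,5\}$. For this triple, $\rho>0$ and $p_1=p_2<0$, so (4) is positive. Lemma 2.1 applies.

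## 5. The radius criterion with signed weights

We now show that EMTP₂ is not necessary for the radius criterion, and that it cannot be omitted from Corollary 3.7(i).

**Theorem 5.1.** *For every $n\ge1$, there is a Hüsler–Reiss vector of dimension $39n-1$ that is not EMTP₂, satisfies the radius criterion, and has a vertex set $S$ such that $G-S$ has $|S|+n+1$ components.*

*Proof.* Put $m=5n$ and $\ell=9n-1$. The vertices are $m$ *pairs* $\{s_k,s_k'\}$, sets $T_1,\dots,T_m$ of four vertices each, and a set $O$ of $\ell$ vertices. Let $T=\bigcup_kT_k$ and $S=V\setminus T$. For $t\in T_k$ and $o\in O$, the nonzero weights are
$$w_{s_kt}=\alpha,\qquad w_{s_k't}=\beta,\qquad w_{s_ks_k'}=-\theta,\qquad w_{to}=g/\ell,$$
where
$$\alpha=1+\varepsilon,\qquad\beta=1-\varepsilon,\qquad\theta=\tfrac13,\qquad g=\tfrac8{11}.$$
Then $|S|=19n-1$, and $G-S$ consists of $20n$ isolated vertices.

For any vector $v$,
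$$\sum_{t\in T_k}\big[(v_{s_k}-v_t)^2+(v_{s_k'}-v_t)^2\big]\ge2(v_{s_k}-v_{s_k'})^2.$$
So at $\varepsilon=0$, the matrix $\Theta$ dominates $5/6$ times the Laplacian of the connected graph of positive edges. Hence $\Theta$ is a precision matrix for small $\varepsilon$.

*Curvature.* Vectors supported on one $T_k$ with sum zero have eigenvalue $\alpha+\beta+g$. Vectors supported on $O$ with sum zero have eigenvalue $4mg/\ell$. Up to a constant factor, the other nonzero eigenvalues multiply to the spanning tree polynomial of the graph obtained by contracting $O$ and each $T_k$. That graph consists of $m$ triangles with weights $4\alpha,4\beta,-\theta$, each joined to a common centre by an edge of weight $4g$. As a polynomial in the four parameters,
$$Z\ \propto\ (\alpha+\beta+g)^{3m}\,g^{m+\ell-1}\,\big(4\alpha\beta-\theta(\alpha+\beta)\big)^m .$$
At the chosen values, $g\,\partial_g\log Z=\frac45m+m+\ell-1=2\ell$. By (2) and symmetry, $\mathbf p=0$ on $O$. The derivatives in $\alpha,\beta,\theta$ likewise give
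$$p_{s_k}=\frac{1-\alpha\gamma}2,\qquad p_{s_k'}=\frac{1-\beta\gamma}2,\qquad\text{where }\ \gamma=\frac{11}{10}-\frac1{10-12\varepsilon^2}=1+O(\varepsilon^2).\tag{10}$$
At $\varepsilon=0$, we thus have $\mathbf p=0$ on $S$ and $\mathbf p=1/(20n)$ on $T$.

*Marginals at $\varepsilon=0$.* Fix $I\subseteq V$ with $|I|\ge3$. Call a vertex of $S$ *intact* if all its neighbours in $T$ belong to $I$. We eliminate $V\setminus I$ in three stages, using (3).

1. Eliminate $T\setminus I$. Every vertex of $S$ that is not intact acquires positive curvature. The weight of each pair that is not intact increases by at least $1/(2+g)=11/30>\theta$, so it becomes positive.
2. Eliminate the members of intact pairs that lie outside $I$. They have curvature zero, so no curvature changes. Eliminating the first member of a pair multiplies the weights from its partner to $T_k$ by $1-\theta/(4-\theta)>0$, and adds positive weights inside $T_k$.
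3. Eliminate the remaining vertices outside $I$. They have nonnegative curvature and only positive edges, so no weight or curvature decreases.

No edge cancels in this process. Thus two vertices $i,j\in I$ are adjacent in the marginal exactly when $C=I\setminus\{i,j\}$ does not separate them in $G$. All edges of the marginal are positive except the intact pairs. Its curvature is nonnegative and vanishes only at intact vertices, and two intact vertices are adjacent only if they form a pair. By (4), $\Delta(i,j\mid C)>0$ unless $C$ separates $i$ from $j$, or $\{i,j\}$ is an intact pair.

*Perturbation.* Take $\varepsilon>0$ small enough that these finitely many strict inequalities persist. Separated triples still have $\rho=0$. For an intact pair $\{i,j\}$, no neighbour of $i$ or $j$ is eliminated. The numbers $\rho,b_i,b_j$ are therefore those of the full model. Here $\rho<0$, and $b_ib_j<0$ by (10), so (4) is positive. Lemma 2.1 completes the proof. ∎

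**Remark 5.2.** In these examples $N\to0$ as $\varepsilon\to0$. Whether submodularity without EMTP₂ implies a dimension-free bound on $N$ is not decided here.
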